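# Symmetrizability and Secrecy Capacities for General Arbitrarily Varying Wiretap Channels with Sub-Double-Exponentially Many Jamming Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless arbitrarily varying channel needs common randomness only if it is symmetrizable, that is, only if the jammer can imitate one fake codeword. We ask how many fake codewords the jammer needs on a general arbitrarily varying wiretap channel (GAVWC), where no stationarity or memory structure is assumed.

If there are at most exponentially many main channels, one fake codeword is enough. Random codebooks known to the jammer achieve either the full information-spectrum rate of their input process or no positive rate, and an approximate form of symmetrizability decides which. This dichotomy can fail at every faster growth rate.

If there are sub-double-exponentially many main channels, the transmission capacity equals the exponent of the number of fake codewords needed by a code-independent attack. This can fail for double-exponential families with arbitrarily small exponent.

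When the family of wiretap channels is also sub-double-exponential, both results give exact formulas for the strong and the semantic (mutual-information) secrecy capacity without common randomness.

## I. Introduction

This paper determines the secrecy capacity of GAVWCs with sub-double-exponentially many strategies, and relates it to symmetrizability. Boche, Cai, Chen and Geitz [1] proved that the strong and semantic secrecy capacities of such a channel coincide, under a mild condition on the transition probabilities. They did not determine the common value for general channels. They also left open whether a property like symmetrizability decides the positivity of the transmission capacity. We show that the answer depends on the number of strategies, and that it changes at two different scales.

### A. Literature Review

The capacity of the memoryless arbitrarily varying channel (AVC) with common randomness was found in [2]. Without common randomness, the average-error capacity is either the same or zero [3]. Ericson [4] showed that it is zero for symmetrizable channels, and Csiszár and Narayan [5] proved the converse. Hughes [6] used symmetrization with several fake codewords to study list decoding. The theory has been extended to memoryless wiretap channels [7], and to channels with fixed parameters or colored Gaussian noise [8]. These results use a product structure of the channel.

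For channels without such structure, the information-spectrum method gives the capacity [9] and the secrecy capacity [10], [11] when there is no jammer. It also gives the capacity of compound channels whose receiver knows the state [12]. Symmetrization does not occur in these models.

The work closest to ours is the one-shot achievability bound of Kosut and Kliewer [13, Theorem 1]. It takes a test between pairs of codewords as given, and multiplies the failure probability of that test by the logarithm of the number of states. For exponentially many states this factor is of order $n$, so it is not enough that the failure probability tends to zero. Our first proof follows their decoder and their martingale argument, which goes back to [5]. We obtain the test from a minimax dual of symmetrizability, and we remove the factor $n$. The sufficient condition then coincides with the necessary one. The factor is removed by spending exponential slack in a Chernoff bound, an idea also used to obtain bounded lists [6] and bounded common randomness [14].

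Our second proof borrows the stability of regularized optimizers from learning theory [15].

### B. Connections to Cryptography

Symmetrization is an impersonation attack. The jammer, James, runs Alice's encoder on random messages and chooses the channel as a function of the resulting fake codewords. He needs no description of Bob's decoder and uses the encoder only as a sampling oracle. The number of fake codewords is thus a query complexity.

In the definition of capacity, by contrast, James knows the entire code. Our results say when this knowledge can be replaced by oracle queries, and how many are needed.

### C. Main Contributions

We consider three questions:

- Is symmetrization with one fake codeword the only obstacle to coding without common randomness on a general channel?
- If it is not, how many fake codewords does James need?
- How many strategies can James have before these answers change?

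Theorem 1 answers the first question affirmatively for exponentially many main channels. Theorem 2 answers the second for sub-double-exponentially many: the exponent of the required number is the capacity itself. Both theorems yield secrecy capacity formulas if the wiretap family is sub-double-exponential. Theorem 3 shows that neither growth condition on the main channels can be relaxed.

## II. Definitions

Logarithms are natural, $[a]^+=\max\{a,0\}$, and a supremum over the empty set is $0$.

As in [1], a GAVWC $(\mathcal W,\mathcal V)$ specifies for each $n$ finite alphabets $\mathcal X_n,\mathcal Y_n,\mathcal Z_n$ of size $e^{O(n)}$ and two families of channels. The main channels $\mathcal W_n=\{W_s:s\in\mathcal S_n\}$ map $\mathcal X_n$ to $\mathcal Y_n$. The wiretap channels $V\in\mathcal V_n$ map $\mathcal X_n$ to $\mathcal Z_n$. Both families are finite here. We call $\mathcal W$ *exponential* if $\ln|\mathcal S_n|=O(n)$, and *sub-double-exponential* if $\ln|\mathcal S_n|\le e^{o(n)}$. The same terms apply to $\mathcal V$. We drop the index $n$ when it is fixed.

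**Definition 1.** A code consists of a stochastic encoder and a deterministic decoder, with no common randomness. A sequence of codes with $J_n$ messages has rate $\liminf \frac1n\ln J_n$.

- $C_{a\text{-}str}$ is the supremum of the rates for which the average error probability and the mutual information between a uniform message and the wiretap output tend to zero, uniformly over $\mathcal W_n$ and $\mathcal V_n$.
- $C_{m\text{-}mis}$ is defined in the same way, with the maximal error probability and with the mutual information maximized over all message distributions.
- $C(\mathcal W)$ is the average-error capacity with no secrecy requirement.

**Remark 1.** By Pinsker's inequality, codes for $C_{m\text{-}mis}$ also have vanishing distinguishing advantage. Our converses concern only the mutual-information criteria. Suppose, for example, that Bob receives $x\in\{0,1\}^n$ without noise, while the eavesdropper receives $x$ with probability $n^{-1/2}$ and an erasure otherwise. Uncoded transmission then has vanishing advantage, but $C_{a\text{-}str}=0$. We therefore do not use the identification of these capacities in [1, Corollary 1].

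An *input* $P$ is the law of a pair $(U,X)$ on $\mathcal U\times\mathcal X$, where $\mathcal U$ is any finite set. We write $P(u)$ for the law of $U$ and put $W_s(y|u)=\sum_xP(x|u)W_s(y|x)$. We define $V(z|u)$ likewise. For a distribution $q$ on $\mathcal S$, let $W_q=\sum_sq(s)W_s$. With $PW_q$ and $PV$ denoting output laws, the information densities are
$$
i_q(u;y)=\ln\frac{W_q(y|u)}{PW_q(y)},\qquad i_V(u;z)=\ln\frac{V(z|u)}{PV(z)}.
$$

**Definition 2.** An *input process* is a sequence $\mathbf P=(P_n)$ of inputs. Its spectral rates are
$$
\begin{aligned}
\underline I(\mathbf P)&=\sup\Big\{R:\ \max_q\Pr\{i_q(U;Y)\le nR\}\to0\Big\},\\
\overline I(\mathbf P)&=\inf\Big\{R\ge0:\ \max_{V\in\mathcal V_n}\mathbb E\,[i_V(U;Z)-nR]^+\to0\Big\},
\end{aligned}
$$
where $Y$ is the output of $W_q$ and $Z$ is the output of $V$.

Next we measure how close a channel is to being symmetrizable.

**Definition 3.** For $L\ge2$, an *$L$-attack* is a map $T$ from $\mathcal U^{L-1}$ to the distributions on $\mathcal S$. For $\mathbf u\in\mathcal U^L$, let $\mathbf u_{-i}$ be $\mathbf u$ with its $i$th entry deleted. The *confusion* caused by $T$ is
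$$
c_T(\mathbf u)=1-\frac1L\sum_y\max_{1\le i\le L}W_{T(\mathbf u_{-i})}(y|u_i).
$$
We set
$$
\rho(P,L)=\max_T\ \mathbb E\,c_T(U_1,\dots,U_L),\qquad
\rho_n(L)=\max_T\min_{\mathbf x\in\mathcal X_n^L}c_T(\mathbf x).
$$
In the first expression the $U_i$ are i.i.d. with law $P$. In the second, $U=X$.

Thus one of $L$ candidates is sent, and James chooses the state from the other $L-1$. The confusion is the smallest error probability of an observer who knows the candidates and must say which one was sent.

For one fake codeword we use the *overlap*
$$
\sigma(P)=2\rho(P,2)=\max_T\sum_{u,u'}P(u)P(u')\sum_y\min\{W_{T(u')}(y|u),\,W_{T(u)}(y|u')\}.\tag{1}
$$
It equals $1$ exactly when the channel from the support of $U$ is symmetrizable in Ericson's sense.

**Definition 4.** For a codebook $\mathbf u\in\mathcal U^M$, let $\operatorname{err}(\mathbf u)$ be the minimum, over deterministic decoders, of the average error probability under the worst state. Put $e(P,M)=\mathbb E\operatorname{err}(U_1,\dots,U_M)$, with the $U_m$ i.i.d. with law $P$. The *public rate* of an input process is
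$$
R(\mathbf P)=\sup\{R>0:\ e(P_n,\lceil e^{nR}\rceil)\to0\}.
$$

The state is chosen after the codebook has been drawn, so the randomness of the codebook is not hidden from James.

## III. Main Results

We take the three questions in turn.

**Theorem 1.** *Let $\mathcal W$ be exponential.*

1. *For every input process,*
$$
R(\mathbf P)=\begin{cases}\underline I(\mathbf P)&\text{if }\sigma(P_n)\to0,\\0&\text{otherwise.}\end{cases}
$$
2. *If $\mathcal V$ is sub-double-exponential, then*
$$
C_{a\text{-}str}=C_{m\text{-}mis}=\sup_{\mathbf P:\ \sigma(P_n)\to0}\big[\underline I(\mathbf P)-\overline I(\mathbf P)\big]^+ .
$$

Part 1 is a version of Ahlswede's dichotomy that holds for each input process separately. A condition on two random codewords decides whether exponentially many can be decoded. No speed of convergence is required of the overlap.

For larger families, the number of fake codewords must be allowed to grow. Define
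$$
R_{\rm sym}(\mathbf P)=\sup\{R>0:\ \rho(P_n,\lceil e^{nR}\rceil)\to0\}.
$$

**Theorem 2.** *Let $\mathcal W$ be sub-double-exponential.*

1. *For every input process, $R(\mathbf P)=R_{\rm sym}(\mathbf P)$.*
2. *The transmission capacity is*
$$
C(\mathcal W)=\sup\{R>0:\ \rho_n(\lceil e^{nR}\rceil)\to0\}.
$$
3. *If $\mathcal V$ is sub-double-exponential, then*
$$
C_{a\text{-}str}=C_{m\text{-}mis}=\sup_{\mathbf P}\big[R_{\rm sym}(\mathbf P)-\overline I(\mathbf P)\big]^+ .
$$

Part 2 involves no input process. As in Ericson's definition, a single map $T$ must work for all tuples of inputs. Hence, for these families, every rate above capacity is ruled out by an attack that is fixed before the code and only samples its encoder.

Both theorems are proved in Appendix D. Taking a constant wiretap channel gives the positivity conditions asked for in [1].

**Corollary 1.** *An exponential family has $C(\mathcal W)>0$ if and only if some input process has $\underline I(\mathbf P)>0$ and $\sigma(P_n)\to0$. A sub-double-exponential family has $C(\mathcal W)=0$ if and only if $\limsup_n\rho_n(\lceil e^{nR}\rceil)>0$ for every $R>0$.*

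The next theorem shows that both growth conditions on $\mathcal W$ are the best possible. It is proved in Appendix E.

**Theorem 3.** *Let $\mathcal X_n=\{0,1\}^n$, and let $\mathbf P$ be the process with $U=X$ uniform.*

1. *Let $K_n\to\infty$ be integers with $\ln K_n=o(n)$, and let $0\le c<\ln2$. There is a family $\mathcal W$ such that $\ln|\mathcal S_n|\le nK_n$ and $\sigma(P_n)\le3/K_n$ for large $n$, and*
$$
\underline I(\mathbf P)=\ln2,\qquad R(\mathbf P)=C(\mathcal W)=c.
$$
2. *Let $0<a<\ln2$. There is a family $\mathcal W$ with $\frac1n\ln\ln|\mathcal S_n|\to a$ and $C(\mathcal W)=0$, although for every $0<R<a$,*
$$
\rho_n(\lceil e^{nR}\rceil)\le\rho(P_n,\lceil e^{nR}\rceil)\to0 .
$$

For instance, $e^{n\ln\ln n}$ strategies already destroy the dichotomy. When $c>0$, James holds the rate down to $c$, but a sampling attack on the uniform input needs exponentially many fake codewords to have any lasting effect.

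The following example shows that slowly vanishing overlaps occur in simple channels. It has type-constrained states, as in [16].

**Example 1.** Each of $n$ input bits is passed, forced to $0$, or forced to $1$. James must use each action with frequency within $\delta_n$ of $1/3$, where $n^{-1/4}\le\delta_n\le1$. For large $n$, every input has $\sigma(P_n)\ge\delta_n/4$. The capacity is therefore zero for every constant $\delta_n=\delta$.

If $\delta_n\to0$, however slowly, Theorem 1 gives $C(\mathcal W)=\ln2-h(1/3)$, where $h$ is the binary entropy. This is the capacity against independent uniform actions. The details are in Appendix F.

Theorems 1 and 2 rest on three lemmas, proved in Appendices A–C. A set $G\subseteq\mathcal U\times\mathcal Y$ is an *$(\varepsilon,p)$-test* for $P$ if
$$
\Pr\{(U,Y)\notin G\}\le\varepsilon\ \text{ under every state},\qquad P\{u:(u,y)\in G\}\le p\ \text{ for every }y.
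$$

**Lemma 1.** *If $P$ has an $(\varepsilon,p)$-test, then for all $M\ge2$ and $\tau,b>0$,*
$$
e(P,M)\le2\varepsilon+6\sqrt{\frac{\sigma(P)\,b}{\tau}}+\frac{4e^\tau Mp}{\tau}+\frac{3b}M+4|\mathcal S|e^{-b}.
$$

**Lemma 2.** *Let $P$ be an input and $L\ge2$.*

1. *For $M\ge L$, we have $e(P,M)\ge(1-L/M)\,\rho(P,L)$.*
2. *There is an $L$-attack $T$ such that for every $\mathbf u\in\mathcal U^L$,*
$$
c_T(\mathbf u)\ge\frac12\operatorname{err}(\mathbf u)-2\Big(\frac{\ln(2|\mathcal S|)}L\Big)^{1/3}.
$$

**Lemma 3.** *If $\mathcal W$ and $\mathcal V$ are sub-double-exponential, then*
$$
C_{a\text{-}str}=C_{m\text{-}mis}=\sup_{\mathbf P}\big[R(\mathbf P)-\overline I(\mathbf P)\big]^+ .
$$

The new work is in Lemmas 1 and 2. Lemma 3 combines channel resolvability [10], [11] with the random grouping of messages used in [1, Lemma 2]. It needs no lower bound on the transition probabilities.

## IV. Concluding Remarks and Discussions

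### A. Comparison of the two thresholds

In [1], the size of the channel families begins to affect the comparison of secrecy criteria only at the double-exponential scale. Symmetrizability is sensitive to a much smaller scale as well.

Appendix D shows that, for sub-double-exponential families, the condition
$$
\sigma(P_n)\Big(1+\frac1n\ln|\mathcal S_n|\Big)\to0\tag{2}
$$
implies $R(\mathbf P)=\underline I(\mathbf P)$. The product in (2) stays bounded in part 1 of Theorem 3, so boundedness is not enough. The second factor can be read as the number of codewords that one state can imitate at once.

At the double-exponential scale, a state can single out exponentially many inputs. James can then attack a code in a way that a smaller sample does not reveal.

### B. Limits of the results

Like those of [9]–[12], our capacity formulas are asymptotic expressions and are not single-letter. They concern vanishing error and finite families. A jammer who observes the transmission can be modeled by taking his observation-dependent strategies as states. This typically gives a double-exponential family, for which our theorems give no capacity formula.

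## Appendix A: Proof of Lemma 1

We use a standard martingale Chernoff bound (compare [5, Lemma A1] and [13, Lemma 2]). Let $\xi_1,\dots,\xi_K\in[0,1]$ be adapted to a filtration, and let $\bar\xi_k$ be the conditional mean of $\xi_k$ given the past. For $\tau,b>0$, with probability at least $1-e^{-b}$,
$$
\tau\sum_k\xi_k\le(e^\tau-1)\sum_k\bar\xi_k+b.\tag{3}
$$
Indeed, $e^{\tau\xi}\le1+(e^\tau-1)\xi$ on $[0,1]$. Hence $\exp\big(\sum_k(\tau\xi_k-(e^\tau-1)\bar\xi_k)\big)$ has mean at most $1$, and Markov's inequality applies. Taking $\tau=1$ gives, with the same probability,
$$
\sum_k\xi_k\le2\sum_k\bar\xi_k+b.\tag{4}
$$

**A pairwise test.** Consider functions $t:\mathcal U^2\times\mathcal Y\to[0,1]$ with $t(u,u',y)+t(u',u,y)=1$, and the bilinear payoff
$$
f(T,t)=\sum_{u,u'}P(u)P(u')\sum_yW_{T(u')}(y|u)\,t(u,u',y).
$$
Pairing the terms $(u,u')$ and $(u',u)$ and using (1) gives $\max_T\min_tf=\sigma/2$, where $\sigma=\sigma(P)$. By the minimax theorem, a single $t$ satisfies $f(T,t)\le\sigma/2$ for all $T$.

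Say that $u'$ *blocks* $u$ at $y$ if $t(u,u',y)\ge1/2$. Of any two words, at least one blocks the other. Define
$$
g(u')=\max_s\sum_uP(u)\sum_yW_s(y|u)\,\mathbf 1\{u'\text{ blocks }u\text{ at }y\}.
$$
Choosing $T(u')$ to be a maximizing state shows that $\mathbb E\,g(U)\le\sigma$.

Put $\eta=\sqrt{\sigma\tau/b}$. It is positive because $\sigma\ge\sum_uP(u)^2$. Let $G$ be the given test, and let $G'=\{(u,y)\in G:g(u)\le\eta\}$. By Markov's inequality, $G'$ is an $(\varepsilon+\sigma/\eta,\,p)$-test.

**The decoder.** Given $y$, call $m$ a candidate if $(U_m,y)\in G'$. Output a candidate that is blocked by no other candidate. There is at most one. If there is none, output any index.

**The error probability.** Fix $s$ and define
$$
\begin{aligned}
a(u)&=\sum_yW_s(y|u)\,\mathbf 1\{(u,y)\notin G'\},\\
k(u,u')&=\sum_yW_s(y|u)\,\mathbf 1\{(u',y)\in G',\ u'\text{ blocks }u\text{ at }y\},\\
\kappa(u')&=\sum_uP(u)\,k(u,u').
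\end{aligned}
$$
By the definition of $G'$,
$$
\mathbb E\,a(U)\le\varepsilon+\sigma/\eta,\qquad 0\le\kappa\le\eta,\qquad\mathbb E\,\kappa(U)\le p.
$$
The error probability of message $m$ is at most $a(U_m)+\xi_m^-+\xi_m^+$, where
$$
\xi_m^-=\min\Big\{1,\sum_{m'<m}k(U_m,U_{m'})\Big\},\qquad
\xi_m^+=\min\Big\{1,\sum_{m'>m}k(U_m,U_{m'})\Big\}.
$$

Let $\Lambda=\sum_m\kappa(U_m)$. The conditional mean of $\xi_m^-$ given the earlier codewords is at most $\sum_{m'<m}\kappa(U_{m'})\le\Lambda$. The same bound holds for $\xi_m^+$ when the codewords are revealed in reverse order.

Apply (3) to $\kappa(U_m)/\eta$, and apply (4) to $a(U_m)$, $\xi_m^-$ and $\xi_m^+$. With probability at least $1-4e^{-b}$,
$$
\Lambda\le\frac{e^\tau Mp+\eta b}{\tau},\qquad
\sum_ma(U_m)\le2M\Big(\varepsilon+\frac\sigma\eta\Big)+b,\qquad
\sum_m\xi_m^\pm\le2M\Lambda+b.
$$
Outside an event of probability at most $4|\mathcal S|e^{-b}$, the average error under every state is therefore at most
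$$
2\varepsilon+\frac{2\sigma}\eta+\frac{4\eta b}\tau+\frac{4e^\tau Mp}\tau+\frac{3b}M.
$$
Substituting $\eta$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

### A. Proof of Part 1

Fix an $L$-attack $T$. Given the codebook, James chooses a uniformly random ordered tuple of $L-1$ distinct indices and applies $T$ to their codewords. His state is independent of the message, so the optimal decoder has error at most $\operatorname{err}(U_1,\dots,U_M)$.

With probability at least $1-L/M$, the message is not one of his indices. Conditioned on this event, the experiment can be generated as follows. Choose distinct indices $m_1,\dots,m_L$ uniformly, choose a uniform position $i$, send $m_i$, and give James the other indices in order.

Given the codebook and $m_1,\dots,m_L$, every decoder errs with probability at least $c_T(U_{m_1},\dots,U_{m_L})$. These $L$ codewords are i.i.d. with law $P$. Averaging and maximizing over $T$ proves part 1.

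### B. Proof of Part 2

The best attack on a codebook may depend on all its words. We construct a nearly best attack that hardly changes when one word is deleted.

For a nonempty tuple $A$ of elements of $\mathcal U$, define the convex function
$$
F_A(q)=\sum_y\max_{u\in A}W_q(y|u).
$$
By the minimax theorem, the best randomized decoder for $\mathbf u$ has worst-state error $1-\min_qF_{\mathbf u}(q)/L$. Replace it by the deterministic decoder that outputs an index whenever the randomized one gives that index probability greater than $1/2$. This at most doubles the error. Hence
$$
1-\frac1L\min_qF_{\mathbf u}(q)\ge\frac12\operatorname{err}(\mathbf u).\tag{5}
$$

Let $\beta>0$, let $H$ denote entropy, and let $q_A$ minimize $\Phi_A=F_A-\beta H$. Define the attack by $T(A)=q_A$. By Pinsker's inequality, $-H$ is $1$-strongly convex in the $\ell_1$ norm, so
$$
\Phi_A(q)\ge\Phi_A(q_A)+\frac\beta2\|q-q_A\|_1^2\qquad\text{for all }q.\tag{6}
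$$

Fix $\mathbf u$, and write $q^*=q_{\mathbf u}$ and $q_i=q_{\mathbf u_{-i}}$. The difference $\Delta_i=F_{\mathbf u}-F_{\mathbf u_{-i}}$ takes values in $[0,1]$. Add (6) for $(A,q)=(\mathbf u,q_i)$ and for $(A,q)=(\mathbf u_{-i},q^*)$. The entropy terms cancel, leaving
$$
\beta\|q_i-q^*\|_1^2\le\Delta_i(q_i)-\Delta_i(q^*)\le1.
$$
Since $0\le H\le\ln|\mathcal S|$, we also have $F_{\mathbf u}(q^*)\le\min_qF_{\mathbf u}(q)+\beta\ln|\mathcal S|$. It follows that
$$
\begin{aligned}
\sum_y\max_iW_{q_i}(y|u_i)
&\le F_{\mathbf u}(q^*)+\sum_i\sum_y\big[W_{q_i}(y|u_i)-W_{q^*}(y|u_i)\big]^+\\
&\le\min_qF_{\mathbf u}(q)+\beta\ln|\mathcal S|+\frac L{2\sqrt\beta}.
\end{aligned}
$$
Divide by $L$, use (5), and take $\beta=(L/\ln(2|\mathcal S|))^{2/3}$. ∎

## Appendix C: Proof of Lemma 3

Clearly $C_{m\text{-}mis}\le C_{a\text{-}str}$. We bound the larger capacity from above and the smaller from below.

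### A. Converse

Take codes of rate $R>0$ with $J_n$ messages, average error at most $\lambda_n\to0$ and leakage at most $\mu_n\to0$. Let $P_n$ be the law of a uniform message $U$ and its encoding $X$.

The inequality $\ln x\le x-1$ bounds $\mathbb E[-i_V]^+$ by the total variation distance between $P_{UZ}$ and $P_UP_Z$. Pinsker's inequality then gives, for every $V$,
$$
\mathbb E[i_V]^+=I(U;Z)+\mathbb E[-i_V]^+\le\mu_n+\sqrt{\mu_n/2}.
$$
Thus $\overline I(\mathbf P)=0$.

Let $0<R'<R$, and draw $M=\lceil e^{nR'}\rceil$ independent uniform messages. Decode with the original decoder, and output the first index that carries the decoded message. The expected fraction of indices whose message is repeated is at most $M/J_n$.

For each state, apply (4) to the error probabilities of the sampled messages, with $b=n+\ln|\mathcal S_n|$. This yields
$$
e(P_n,M)\le2\lambda_n+\frac bM+e^{-n}+\frac M{J_n}\to0.
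$$
Hence $R(\mathbf P)\ge R$.

### B. Achievability

Suppose that $R(\mathbf P)>\overline I(\mathbf P)$. Choose $R_1>R_2$ arbitrarily close to these two values such that, with $M=\lceil e^{nR_1}\rceil$,
$$
e(P_n,M)\to0,\qquad\zeta_n:=\max_V\mathbb E[i_V-nR_2]^+\to0.
$$
For $0<\delta<(R_1-R_2)/2$, put
$$
K_1=\lceil e^{n(R_2+\delta)}\rceil,\qquad K_2=\lceil e^{n\delta}\rceil,\qquad K=K_1K_2,\qquad J=\lfloor M/K\rfloor.
$$

Draw an i.i.d. codebook of size $M$ and fix an optimal decoder for it. Then shuffle the indices by an independent uniform permutation, and cut the first $JK$ into $J$ bins of size $K$. To send $j$, Alice picks a uniform word in bin $j$ and applies $P_n(x|u)$. Bob outputs the bin of the decoded index.

**Reliability.** With probability at least $3/4$, the codebook has worst-state average error at most $4e(P_n,M)$. Given the codebook, each bin is a sample without replacement. By Hoeffding's inequality [17, Theorems 1 and 4], the mean of such a sample of $K$ numbers in $[0,1]$ exceeds the population mean by $r$ with probability at most $e^{-2Kr^2}$.

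Take $r=K^{-1/4}$. Since $J|\mathcal S_n|e^{-2\sqrt K}\to0$, with probability at least $3/4-o(1)$ every message has error at most $4e(P_n,M)+K^{-1/4}$ under every state.

**Secrecy.** The shuffled codewords are still i.i.d. Split each bin into $K_2$ groups of $K_1$ words. Fix $V$, put $Q=P_nV$, and let $\nu$ be the average of $V(\cdot|u)$ over one group.

By symmetry, $\mathbb E D(\nu\|Q)=\mathbb E\ln(\nu(Z)/Q(Z))$, where $Z$ is generated from the first word of the group. Jensen's inequality over the other words gives
$$
\mathbb E D(\nu\|Q)\le\mathbb E\ln\Big(1+\frac{e^{i_V}}{K_1}\Big)\le\mathbb E[i_V-nR_2]^++\frac{e^{nR_2}}{K_1}\le\zeta_n+e^{-n\delta}.
$$

Let $\tilde Q=(1-e^{-n})Q+e^{-n}/|\mathcal Z_n|$. Then
$$
0\le D(\nu\|\tilde Q)\le B:=n+\ln|\mathcal Z_n|,\qquad D(\nu\|\tilde Q)\le D(\nu\|Q)+2e^{-n}.
$$
Apply (4) to the values $D(\nu\|\tilde Q)/B$ of the groups in each bin, with $b=\ln(4J|\mathcal V_n|)$. Let $\nu_j$ be the wiretap output law for message $j$. By convexity of the divergence, with probability at least $3/4$, all $j$ and $V$ satisfy
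$$
D(\nu_j\|\tilde Q)\le2(\zeta_n+e^{-n\delta}+2e^{-n})+\frac{Bb}{K_2}.
$$
The right side tends to zero. Under any message distribution, the leakage is at most $\max_jD(\nu_j\|\tilde Q)$.

For large $n$, some realization meets both the reliability and the secrecy requirement. The resulting codes have rate $R_1-R_2-2\delta$. ∎

## Appendix D: Proof of Theorems 1 and 2

We first relate tests to the information spectrum. If $P$ has an $(\varepsilon,p)$-test $G$, then for all $q$ and $\gamma$,
$$
\Pr\{i_q\le\gamma\}\le\varepsilon+e^\gamma\sum_{(u,y)\in G}P(u)\,PW_q(y)\le\varepsilon+e^\gamma p.\tag{7}
$$
In the other direction,
$$
\Pr\{i_q\le\gamma\}\le\varepsilon\ \text{ for all }q\quad\Longrightarrow\quad P\text{ has a }(2\varepsilon,\,2e^{-\gamma})\text{-test}.\tag{8}
$$

To prove (8), consider the compact convex set of functions $\varphi:\mathcal U\times\mathcal Y\to[0,1]$ with $\sum_uP(u)\varphi(u,y)\le e^{-\gamma}$ for every $y$. For each $q$ it contains the indicator of $\{W_q(y|u)>e^\gamma PW_q(y)\}$, whose mean under $W_q$ is at least $1-\varepsilon$. By the minimax theorem, one $\varphi$ in the set has mean at least $1-\varepsilon$ under every state. Take $G=\{\varphi\ge1/2\}$.

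### A. Proof of Theorem 1

Let $D_1,\dots,D_M$ be the decoding sets of a codebook. For all $q$ and $\gamma$,
$$
\frac1M\sum_mW_q(D_m|U_m)\le\frac1M\sum_mW_q\big(\{y:i_q(U_m;y)>\gamma\}\,\big|\,U_m\big)+\frac{e^\gamma}M.
$$
Taking expectations gives $\Pr\{i_q\le\gamma\}\le e(P,M)+e^\gamma/M$, as in [9]. Also $\Pr\{i_q\le\gamma\}\le e^\gamma$, so $\underline I(\mathbf P)\ge0$. Together these show that $R(\mathbf P)\le\underline I(\mathbf P)$.

By part 1 of Lemma 2, $e(P_n,M)\ge(1-2/M)\,\sigma(P_n)/2$. Hence $R(\mathbf P)=0$ unless $\sigma(P_n)\to0$.

Now let $\mathcal W$ be sub-double-exponential and assume (2). For an exponential family, (2) just says that $\sigma(P_n)\to0$. Let $0<R<R'<\underline I(\mathbf P)$. By (8), $P_n$ has an $(o(1),\,2e^{-nR'})$-test. Apply Lemma 1 with
$$
M=\lceil e^{nR}\rceil,\qquad\tau=\tfrac n2(R'-R),\qquad b=n+\ln|\mathcal S_n|.
$$
All five terms tend to zero, so $R(\mathbf P)\ge R$. This proves part 1. Part 2 follows from Lemma 3. ∎

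### B. Proof of Theorem 2

Let $R>0$ and $L=\lceil e^{nR}\rceil$. Then $\ln(2|\mathcal S_n|)/L\to0$.

If $\rho(P_n,L)\to0$, averaging part 2 of Lemma 2 gives $e(P_n,L)\to0$. Conversely, if $e(P_n,L)\to0$, part 1 of that lemma gives $\rho(P_n,\lceil e^{nR'}\rceil)\to0$ for all $0<R'<R$. This proves part 1 of the theorem, and Lemma 3 gives part 3.

For part 2, suppose that $\rho_n(L)\to0$. Part 2 of Lemma 2, with $U=X$, gives $\min_{\mathbf x}\operatorname{err}(\mathbf x)\to0$. So $R$ is achievable.

Conversely, take a code with $J$ messages and worst-state average error $\lambda$, and take any $L$-attack $T$. Draw $L$ independent uniform messages and encode them independently as $X_1,\dots,X_L$. When $X_i$ is sent, the state drawn from $T(\mathbf X_{-i})$ is independent of $X_i$ and its message. The decoder therefore finds that message with probability at least $1-\lambda$. The message identifies the position $i$ unless it is repeated. Hence $\mathbb E\,c_T(X_1,\dots,X_L)\le\lambda+L/J$, and so
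$$
\rho_n(L)\le\lambda+L/J.
$$
Thus $\rho_n(\lceil e^{nR}\rceil)\to0$ for every $0<R<C(\mathcal W)$. ∎

## Appendix E: Proof of Theorem 3

One construction serves both parts, and it suffices to define it for large $n$. Put $N=2^n$, and partition $\{0,1\}^n$ into $D$ equal classes, each of size at least $K$. A state is a $K$-element subset $A$ of a single class. On input $x$, the channel $W_A$ acts as follows:

- If $x\in A$, it outputs an erasure.
- Otherwise it outputs the unordered pair $\{x,\tilde X\}$, where $\tilde X$ is uniform on $A$.

**The uniform input.** The set $\{(x,y):x\in y\}$ is a $(K/N,\,2/N)$-test. If $K/N\to0$, then (7) and the bound $i_q\le\ln N$ give $\underline I(\mathbf P)=\ln2$.

Against an $L$-attack, guess the candidate that lies in the received pair. The guess is correct unless the true word lies in $A$, or $\tilde X$ equals another candidate, or the true word equals another candidate. Since $A$ is independent of the true word,
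$$
\rho_n(L)\le\rho(P_n,L)\le\frac KN+\frac{L-1}K+\frac{L-1}N.\tag{9}
$$

**Arbitrary codes.** Take a code with $J$ messages, decoder $\psi$ and worst-state average error $\lambda$. Let $m$ be a uniform message, and let $\pi$ be the law of its encoding $X$. Let $E$ consist of the $K$ most probable inputs in each class, and put $\alpha=\pi(E)$.

Under any fixed state, each input contributes at most $1/J$ to the probability of correct decoding. If $D=1$, James can also choose $A=E$, which erases all of $E$. Therefore
$$
\lambda\ge\alpha-\frac{KD}J,\qquad\text{and}\qquad\lambda\ge\alpha-\frac1J\quad\text{if }D=1.\tag{10}
$$

For a second attack, James selects a class according to $\pi$. Within that class, each input outside $E$ has conditional probability at most $1/K$. The class has at least $K$ elements, so it carries a distribution that is bounded by $1/K$ and dominates these conditional probabilities outside $E$. Every distribution bounded by $1/K$ is a mixture of uniform distributions on $K$-element sets.

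James can thus choose $A$ at random so that $\tilde X$ is independent of $(m,X)$ and $\Pr\{\tilde X=x\}\ge\pi(x)$ for all $x\notin E$.

Extend $\psi$ arbitrarily to singletons, and let $(m',X')$ be an independent copy of $(m,X)$. Erasures contribute at most $1/J$ to the probability of correct decoding. Hence
$$
\begin{aligned}
\lambda&\ge\Pr\{\psi(\{X,\tilde X\})\ne m\}-\frac1J\\
&\ge\Pr\{X\notin E,\ X'\notin E,\ \psi(\{X,X'\})\ne m\}-\frac1J\\
&\ge\frac12\Pr\{X\notin E,\ X'\notin E,\ m\ne m'\}-\frac1J\\
&\ge\frac{(1-\alpha)^2}2-\frac3{2J}.
\end{aligned}\tag{11}
$$
The third step uses the symmetry between the two copies.

We have $\max\{\alpha,(1-\alpha)^2/2\}>1/4$. By (10) and (11), it follows that $\lambda\ge1/4-o(1)$ if $KD/J\to0$. The same holds if $D=1$ and $J\to\infty$.

**Part 1.** Take $K=K_n$ and $D=2^{\lfloor nc/\ln2\rfloor}$. Then $|\mathcal S_n|\le N^K$, and (9) with $L=2$ gives $\sigma(P_n)\le3/K_n$ for large $n$. The bound on arbitrary codes shows that $R(\mathbf P)\le C(\mathcal W)\le c$.

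For $0<R<c$, draw $M=\lceil e^{nR}\rceil$ uniform codewords. The probability that some class receives more than $d$ of them is at most $D(M/D)^{d+1}$. This tends to zero for a large enough constant $d$.

Decode to the unique index whose word lies in the received pair, when there is one. If no class receives more than $d$ words, the average error under any state is at most $d/M+d/K$ plus the fraction of indices with a repeated word. That fraction has mean at most $M/N$. Hence $e(P_n,M)\to0$, and $R(\mathbf P)=C(\mathcal W)=c$.

**Part 2.** Take $D=1$ and $K=\lceil e^{na}\rceil$. The bounds $(N/K)^K\le|\mathcal S_n|\le N^K$ give $\frac1n\ln\ln|\mathcal S_n|\to a$. The bound on arbitrary codes gives $C(\mathcal W)=0$. For $L=\lceil e^{nR}\rceil$ with $0<R<a$, the right side of (9) tends to zero. ∎

## Appendix F: Details of Example 1

Write $\delta=\delta_n$.

**The lower bound on the overlap.** For $w\in[0,1]$, define distributions on the actions (pass, force $0$, force $1$) by
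$$
T_w(0)=\tfrac13(1,\ 1+w,\ 1-w),\qquad T_w(1)=\tfrac13(1,\ w,\ 2-w).
$$
Input $0$ under $T_w(1)$ and input $1$ under $T_w(0)$ both give output $1$ with probability $(2-w)/3$. So $T_w$ symmetrizes a single letter.

Divide $[0,1]$ into $\lceil1/\delta\rceil$ equal intervals. Given a fake word of relative weight $w'$, James applies $T_w$ letter by letter, where $w$ is the midpoint of the interval containing $w'$. The expected action frequencies are $\frac13(1,\,1+w-w',\,1-w+w')$, each within $\delta/6$ of $1/3$. By Hoeffding's inequality, his sequence violates the constraint with probability at most $6e^{-n\delta^2}$. In that case he substitutes any allowed sequence.

The relative weights of two i.i.d. words lie in the same interval with probability at least $1/\lceil1/\delta\rceil\ge\delta/2$. For such a pair, the inner sum in (1) is at least $1-12e^{-n\delta^2}$. Thus $\sigma\ge\delta/4$ for large $n$ when $U=X$.

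For a general input, James first samples a word from $P(\cdot|u')$. Concavity of the minimum in (1) preserves the bound.

**The capacity when $\delta\to0$.** Put $k=\lfloor\delta^{-1/2}\rfloor$, and let $\theta$ be uniform on $\{\frac12+30j\delta:1\le j\le k\}$. Given $\theta$, let $X$ have i.i.d. Bernoulli$(\theta)$ entries. Set $U=(\theta,X)$.

Uniformly over the allowed states, the relative weight of the output is within $3\delta$ of $(1+\theta)/3$ with probability $1-o(1)$. These centers are $10\delta$ apart, so Bob can recover $\theta$. He can therefore distinguish two candidates with different values of $\theta$. This gives $\rho(P_n,2)\le1/k+o(1)\to0$.

For $0<r<1/6$, accept $(u,y)$ if $x$ and $y$ differ in at most $n(1/3+r)$ positions. The expected fraction of differing positions is within $\delta$ of $1/3$. Each word $x$ has probability at most $e^{-n(\ln2-o(1))}$. So this is an $(\varepsilon_n,p_n)$-test with
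$$
\varepsilon_n\to0,\qquad p_n=e^{-n(\ln2-h(1/3+r)-o(1))}.
$$
By (7), $\underline I(\mathbf P)\ge\ln2-h(1/3)$, and Theorem 1 shows that $C(\mathcal W)$ is at least this large.

Conversely, independent uniform actions satisfy the constraint with probability tending to one. They produce a binary symmetric channel with crossover probability $1/3$, so no larger rate is achievable. ∎

## References

[1] H. Boche, N. Cai, Y. Chen, and M. Geitz, "Cryptographic and information-theoretic security capacities for general arbitrarily varying wiretap channels," arXiv:2605.06751, 2026.

[2] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacities of certain channel classes under random coding," *Ann. Math. Statist.*, vol. 31, 1960.

[3] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, 1978.

[4] T. Ericson, "Exponential error bounds for random codes in the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

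[5] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[6] B. L. Hughes, "The smallest list for the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[7] J. Nötzel, M. Wiese, and H. Boche, "The arbitrarily varying wiretap channel: Secret randomness, stability, and super-activation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[8] U. Pereg and Y. Steinberg, "The arbitrarily varying channel with colored Gaussian noise," arXiv:1901.00929, 2019.

[9] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[10] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[11] M. R. Bloch and J. N. Laneman, "Strong secrecy from channel resolvability," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

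[12] S. Loyka and C. D. Charalambous, "A general formula for compound channel capacity," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[13] O. Kosut and J. Kliewer, "Finite blocklength and dispersion bounds for the arbitrarily-varying channel," arXiv:1801.03594, 2018.

[14] H. Boche and J. Nötzel, "Positivity, discontinuity, finite resources, and nonzero error for arbitrarily varying quantum channels," *J. Math. Phys.*, vol. 55, 2014.

[15] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[16] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Arbitrarily varying wiretap channels with type constrained states," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
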